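# Timestamps Can Replace Actions: Provable Representation Learning from Videos under Exogenous Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Misra et al. (2024) asked whether action-free video is as useful as action-labeled trajectories for pre-training representations for reinforcement learning (RL). They proved that under exogenous noise, a frozen representation learned from video may need exponentially many values. Known ways around this bound add supervision, in the form of actions or demonstrator identities. We show that when the noise is stationary, the position of a frame within its video is generically all the supervision one needs.

Take any latent MDP and any demonstrator that ignores the noise and covers each state at two different times, and perturb the demonstrator slightly at random. Then two least-squares fits on single frames recover every state in which actions matter, using polynomially many videos. The frozen decoder supports near-optimal RL with a number of online episodes independent of the decoder class. We assume neither a margin nor deterministic dynamics. The noise is never modeled, and may be non-Markov, non-mixing and adversarially chosen. If the demonstrator instead pauses at generic state-dependent rates, one scalar regression recovers all states. Finally, we show that without stationarity, the second covering time, or the perturbation, unlimited video can be useless even when fine-tuning is allowed.

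## 1 Introduction

Video is far cheaper to collect than trajectories with recorded actions. One would therefore like to learn a state representation from video, freeze it, and solve a downstream task with little interaction. Misra et al. (2024) made this goal precise: after pre-training, the number of online episodes should not depend on the complexity $\ln|\Phi|$ of the decoder class. They achieved it for Block MDPs under a margin assumption.

Real video also contains exogenous noise, such as traffic, weather and other people, which is correlated over time and outside the agent's control. Here Misra et al. proved a lower bound. Their example can be pictured as a screen of identical mazes, each with a moving figure, only one of which is the agent. The video does not reveal which, so a frozen representation must remember them all. They left open which additional assumptions restore efficient learning.

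Later guarantees rely on extra labels. Levine et al. (2025) use two separately labeled datasets, from agents that behave differently at every state, and require deterministic latent dynamics. Rudolph et al. (2026) use policy labels and give a population-level result. *Can one corpus, with no labels at all, suffice for general latent dynamics and noise of unbounded complexity?*

We show that it can. A recording begins when the agent begins its episode, whereas the background usually has no relation to the start of the recording. If the noise has the same distribution in every frame, then whatever a frame reveals about its own timestamp comes from the agent's state. Predicting the timestamp therefore filters out the noise exactly. This objective is a form of time-contrastive learning (Hyvärinen and Morioka, 2016). It differs from the temporal contrastive objective of Misra et al., which asks whether two frames belong together and can be solved from the noise alone.

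The difficulty is to show that such a weak label retains enough information for control. Different states can have identical timing, and repeatedly refining a learned representation can multiply its error at every round, an obstacle described by Levine et al. We prove that two rounds suffice, with a polynomial margin, after a small random perturbation of the demonstrator.

Our first result (Theorem 1) is that this procedure recovers every state in which actions have a non-negligible effect, for arbitrary stochastic latent dynamics. The frozen decoder then reduces downstream RL to tabular RL (Theorem 2), which meets the goal of Misra et al. under exogenous noise. Their hard instance, recorded for one more frame, satisfies all our assumptions except the perturbation. Its hardness therefore disappears under a small change of the demonstrator.

Our next result (Theorem 3) needs no time-dependent behavior. If the demonstrator hesitates slightly more in some states than in others, then the average time at which a state appears identifies it. Our last result (Theorem 4) shows that the main assumptions cannot be dropped, even for learners that fine-tune online.

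## 2 Preliminaries and Overview

**Mathematical Notation.** Let $[N]=\{1,\dots,N\}$, let $\Delta(\mathcal U)$ be the set of distributions on $\mathcal U$, and let $e_i$ be a standard basis vector. All sets of states and observations are countable. Total variation distance (TV) is half the $\ell_1$ distance. For a kernel $P$ and a function $c$, write $Pc(s)=\sum_vP(v\mid s)c(v)$. The notation $\tilde O$ hides logarithmic factors.

**Exogenous Block MDPs.** We use the Ex-Block MDP of Efroni et al. (2022), with fewer restrictions on the noise. A latent MDP has a finite state set $\mathcal S$, $A$ actions, transitions $T$, initial law $\mu$, rewards $R(s,a)\in[0,1]$ and horizon $H$. A noise process $(\xi_t)$ is unaffected by actions and independent of the randomness that drives the agent. The frame at time $t$ is $x_t\sim q(\cdot\mid s_t,\xi_t)$, and an unknown decoder satisfies $\phi^\star(x_t)=s_t$. The noise need not be Markov or decodable. Frames are raw, meaning that the index $t$ is not appended to them.

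The learner has a finite class $\Phi$ of maps $\mathcal X\to[N]$ that contains $\phi^\star$, where $\mathcal S\subseteq[N]$. This is our only realizability assumption. We measure how much actions matter in a state by
$$\mathrm{ctrl}(s)=\max_{a,b}\ \mathrm{TV}\big(T(\cdot\mid s,a),\,T(\cdot\mid s,b)\big).$$

**Provable RL.** Since the noise affects neither transitions nor rewards, the optimal value $V^\star$ is that of the latent MDP. Let $\mathscr A$ be any tabular algorithm that finds an $\varepsilon$-optimal policy with probability $1-\delta$ in $n_{\rm samp}(S,A,H,\varepsilon,\delta)$ episodes. We allow the reward and next state in a tabular MDP to be drawn jointly.

**Problem Statement.** Given i.i.d. videos without actions, rewards or other labels, we learn a decoder $\hat\phi$ with $O(N)$ values and freeze it. An agent that sees frames only through $\hat\phi$ must then find an $\varepsilon$-optimal policy. Its number of online episodes must be polynomial and independent of $|\Phi|$ and of the noise.

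## 3 Representation Learning from Timestamps

The method applies one subroutine twice.

**Regress and round.** The input is a width $w$ and samples $(x_i,y_i)$ with $y_i\in\Delta([k])$. Compute
$$\hat f\in\arg\min_{g\circ\phi}\ \sum_i\|g(\phi(x_i))-y_i\|_2^2,\qquad \phi\in\Phi,\quad g:[N]\to\Delta([k]).$$
Partition $\mathbb R^k$ into cubes of side $w$, with a uniformly random offset. Return the map that sends $x$ to the cube containing $\hat f(x)$. At most $N$ cubes occur, and we number them within $[N]$.

**Timestamp pre-training.** Take $2n$ videos of $L+1$ frames each. From each video draw one triple $(t,x_t,x_{t+1})$, with $t$ uniform on $[L]$.

1. On the first $n$ triples, regress and round with width $w_1$, input $x_{t+1}$ and target $e_t$. Call the result $\hat z$.
2. On the other $n$ triples, regress and round with width $w_2$, input $x_t$ and target $e_{(t,\hat z(x_{t+1}))}$.
3. For each cube occurring in step 2, pick a fitted value $\psi\in\Delta([L]\times[N])$ in it and compute
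$$\mathrm{dep}(\psi)=\sum_{t,j}\big|\psi(t,j)-\psi(t,\cdot)\,\psi(\cdot,j)\big|,$$
where dots denote marginals. If $\mathrm{dep}(\psi)<\tau$, relabel the cube as $\bot$.

The output is a decoder $\hat\phi:\mathcal X\to[N]\cup\{\bot\}$. The symbol $\bot$ means that there is no decision to make. Where actions have no effect, the next state is independent of the timestamp given the current state, and step 3 tests for this independence.

## 4 Can Video Pre-training Succeed under Exogenous Noise?

We state the results and their main ideas here. Complete proofs are in Appendix B.

### 4.1 Upper Bound in the Ex-Block MDP Setting

**Assumption 1 (Stationary Noise).** The law of $\xi_t$ does not depend on $t$, and is the same in the videos and in the downstream task.

We write $\bar q(\cdot\mid s)=\mathbb E[q(\cdot\mid s,\xi_t)]$ for the resulting law of a frame in state $s$.

**Justification for Assumption 1.** For Markov noise, it suffices that the initial law is invariant. Examples include a random static scene, a looping background entered at a random phase, and other agents that have reached a steady state. Only the one-frame marginal is restricted, so dependence across time is arbitrary.

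A *demonstrator* is any randomized rule that chooses actions from the history of latent states and actions. This includes the mixtures of noise-free Markov policies used by Misra et al.

**Assumption 2 (Data Collection).** Each video is produced by a demonstrator $\pi$ with probability $\lambda\in(0,1]$, and otherwise by an arbitrary demonstrator $\pi'$. For every state $s$ there are two times $t<t'$ in $[L]$ with $\lambda\,\mathbb P_\pi(s_t=s)\ge\eta$ and $\lambda\,\mathbb P_\pi(s_{t'}=s)\ge\eta$.

**Justification for Assumption 2.** The learner is not told who produced a video, and $\lambda=1$ is allowed. The two visits need not occur in the same video. The second covering time excludes states that determine the time exactly.

**Assumption 3 (Generic Demonstrator).** Fix $0<\sigma\le 1/(4AL)$. After the latent MDP, $\pi$ and $\pi'$ are fixed, independent numbers $\theta_{t,s,a}\sim\mathrm{Unif}[\sigma,2\sigma]$ are drawn once for the whole corpus. Whenever $\pi$ is in state $s$ at time $t$, its proposed action is replaced by $a$ with probability $\theta_{t,s,a}$.

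**Justification for Assumption 3.** This is smoothed analysis (Spielman and Teng, 2004), applied to the time-dependent policies of finite-horizon RL. Only one component of the corpus is perturbed, and the law of a video changes by at most $2\sigma AL$ in TV. The environment is not perturbed, and the learner does not know $\theta$. The noise and the emissions may be chosen after seeing $\theta$.

**Theorem 1 (Recovering the Controllable States).** *Fix $\kappa\in(0,1]$ and $\varepsilon_0,\delta\in(0,1)$. Under Assumptions 1–3, run timestamp pre-training with the parameters in (5) and*
$$n=\mathrm{poly}\big(N,L,\tfrac1\eta,\tfrac1\sigma,\tfrac1\kappa,\tfrac1{\varepsilon_0},\tfrac1\delta\big)\cdot\ln(2|\Phi|).$$
*With probability at least $1-\delta$ over $\theta$, the videos and the algorithm, there is a set $\mathcal S^\circ\supseteq\{s:\mathrm{ctrl}(s)\ge\kappa\}$ and a map $\alpha$ that sends $\mathcal S^\circ$ injectively into $[N]$ and all other states to $\bot$, such that*
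$$\mathbb P_{x\sim\bar q(\cdot\mid s)}\big(\hat\phi(x)=\alpha(s)\big)\ge1-\varepsilon_0\qquad\text{for all }s\in\mathcal S.$$

If every state has $\mathrm{ctrl}(s)\ge\kappa$, the whole latent state is recovered up to relabeling. This holds with $\kappa=1$ in any deterministic environment where each state has two distinct successors.

For the idea of the proof, let $s$ be covered at times $t<t'$, and let $c$ be the Bayes classifier between frames at times $t+1$ and $t'+1$. We compare states by the expected value of $c$ one step later. Perturbing the policy at $(t',s)$ changes both the transition out of $s$ and the classifier $c$, and these effects can cancel to first order. We show that they cannot cancel to second order: the gap between $s$ and every other state is strongly convex in the perturbation. Such a function is rarely close to zero, which gives the margin.

**Theorem 2 (Downstream RL).** *Suppose that Assumptions 1–3 hold and that*
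$$|R(s,a)-R(s,b)|\le\mathrm{ctrl}(s)\quad\text{for all }s,a,b.\tag{1}$$
*Let $n_{\rm on}=n_{\rm samp}(NH+2,\,A,\,H+1,\,\varepsilon/(3H),\,\delta/4)$. After pre-training on*
$$\mathrm{poly}\big(N,L,H,n_{\rm on},\tfrac1\eta,\tfrac1\sigma,\tfrac1\varepsilon,\tfrac1\delta\big)\cdot\ln(2|\Phi|)$$
*videos, an agent that sees frames only through the frozen $\hat\phi$ finds an $\varepsilon$-optimal policy in $n_{\rm on}$ episodes, with probability at least $1-\delta$.*

Condition (1) holds whenever $R(s,a)=\mathbb E_{s'\sim T(\cdot\mid s,a)}[r(s,s')]$ for some $r$ with values in $[0,1]$. In particular it covers state rewards and goal reaching. It is not needed when all states are recovered. Pre-training does not use the reward.

### 4.2 Upper Bound for Demonstrators Who Pause

The perturbation in Assumption 3 depends on time. Our second model has no such dependence, and it does not need a second covering time.

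**Theoretical Setting.** An arbitrary demonstrator generates a latent path $u_1,\dots,u_L$, in which each state is visited at least $\eta$ times in expectation. Independent numbers $\theta_s\sim\mathrm{Unif}[0,\sigma]$, with $0<\sigma\le1/8$, are drawn once. At each visit to $s$, independently with probability $\theta_s$, the state is held for one extra frame while the noise continues to evolve. The downstream agent does not need a pause action.

From each video, the learner draws $t\sim\mathrm{Unif}[2L]$ and discards the video if it has fewer than $t$ frames. It then regresses and rounds once, with input $x_t$ and target $(\frac t{2L},1-\frac t{2L})$.

**Theorem 3 (One Scalar Regression Suffices).** *In this setting, under Assumption 1, take $w=\sigma\delta/(24N^2L)$ and*
$$n=\tilde O\!\left(\frac{N^6L^3\,(\ln|\Phi|+N)}{\eta\,\sigma^2\delta^4\,\varepsilon_0}\right)$$
*videos. With probability at least $1-\delta$ there is an injection $\alpha:\mathcal S\to[N]$ with $\mathbb P_{x\sim\bar q(\cdot\mid s)}(\hat\phi(x)=\alpha(s))\ge1-\varepsilon_0$ for all $s$. For inverse-polynomial $\varepsilon_0$, running $\mathscr A$ on the decoded states solves the downstream task for arbitrary rewards.*

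The learner never detects an individual pause, since it sees one frame per video. The proof rests on a sum-of-squares identity, which shows that no demonstrator can keep the mean timestamps of two states equal as their pause rates vary.

**Is exact stationarity needed?** Suppose every $\xi_t$ is within $\zeta$ of a common law in TV. Then each frame can be coupled to a frame with stationary noise, with failure probability $\zeta$. Lemma 1 and the coupling in Appendix B.4 absorb this error. Theorems 1–3 thus tolerate an inverse-polynomial $\zeta$ that does not depend on $|\Phi|$.

### 4.3 Without These Assumptions, Video Can Be Useless

**Theorem 4 (Lower Bounds).** *Modify the hypotheses of Theorem 2 in any one of the following ways:*

- *(i) set $\sigma=0$;*
- *(ii) drop stationarity;*
- *(iii) require only one covering time per state;*
- *(iv) drop condition (1).*

*For each $J\ge2$ there is then a distribution over problems with $|\Phi|=J$, $N\le5$, $A=H=2$, $L=3$ and $\eta=1/2$, such that the following holds for every learner given the exact law of the videos.*

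1. *With $m$ online episodes on raw frames, it returns a $1/4$-optimal policy with probability at most $4\cdot8^m/J$.*
2. *If its policy acts through an $M$-valued decoder chosen from the videos alone, that probability is at most $8\ln(M)/J$, for every $m$.*

*On these problems, $O(\ln J)$ online episodes suffice without any video.*

In each case, unlimited video saves at most a constant factor in online episodes. The instances adapt the construction of Misra et al., whose bound concerns only frozen decoders.

## 5 Conclusion

Under stationary exogenous noise, the timestamps of a generic video corpus determine a compact representation that suffices for optimal control. It can be learned from polynomially many videos, for arbitrary latent dynamics, and it removes the decoder class from the online cost of RL.

The polynomial in Theorem 1 has a large degree, which we have not optimized, and we report no experiments. Stationarity also needs care in practice, since on-screen timers and compression artifacts (arXiv:2612.17284) can reveal a frame's position. It remains open which latent MDPs are efficiently learnable from a generic time-homogeneous demonstrator that cannot pause.

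## References

- P. von Bünau, F. Meinecke, F. Király, K.-R. Müller. Finding stationary subspaces in multivariate time series. *Physical Review Letters*, 2009.
- S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, J. Langford. Provably efficient RL with rich observations via latent state decoding. *ICML*, 2019.
- Y. Efroni, D. Misra, A. Krishnamurthy, A. Agarwal, J. Langford. Provably filtering exogenous distractors using multistep inverse dynamics. *ICLR*, 2022.
- P. Gulati, I. Nemenman. Contrast encodes inductive bias: separating slow noise from dynamics in predictive representation learning. arXiv:2606.07770, 2026.
- A. Hyvärinen, H. Morioka. Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. *NeurIPS*, 2016.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- R. Islam et al. Agent-controller representations: principled offline RL with rich exogenous information. arXiv:2211.00164, 2022.
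- A. Lamb et al. Guaranteed discovery of control-endogenous latent states with multi-step inverse models. arXiv:2207.08229, 2022.
- A. Levine, P. Stone, A. Zhang. Offline action-free learning of Ex-BMDPs by comparing diverse datasets. arXiv:2503.21018, 2025.
- Z. Mhammedi, D. Foster, A. Rakhlin. The power of resets in online reinforcement learning. *NeurIPS*, 2024.
- D. Misra, A. Saran, T. Xie, A. Lamb, J. Langford. Towards principled representation learning from videos for reinforcement learning. arXiv:2403.13765, 2024.
- M. Rudolph, R. Patel, A. Levine, P. Stone, A. Zhang. Control-centric representation learning using action-free datasets with distinct policies. arXiv:2612.09957, 2026.
- F. Schur. Identifying latent actions and dynamics from offline data via demonstrator diversity. arXiv:2603.17577, 2026.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.
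- G. Weisz, A. György, C. Szepesvári. Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore. *NeurIPS*, 2023.
- S. Xie, F. Feng, P. Zhu, P. Spirtes, K. Zhang. Learning agent states for latent action modeling. arXiv:2611.32017, 2026.
- *Video and world models should understand the arrow of time, but can secretly cheat with compression artifacts instead.* arXiv:2612.17284, 2026.

# Appendix

## A Additional Related Work

**Exogenous noise with action labels.** Efroni et al. (2022) learn near-deterministic Ex-Block MDPs by predicting which action sequence led to a frame. Lamb et al. (2022) and Islam et al. (2022) use multi-step inverse models. Mhammedi et al. (2024) handle stochastic dynamics given simulator resets. The principle that a label independent of the noise has a noise-free Bayes predictor comes from this line of work.

**Exogenous noise without action labels.** The closest result is CRAFT (Levine et al., 2025), whose label is the dataset a transition came from. It needs neither stationarity nor a random perturbation, but it does need dataset labels, deterministic dynamics and a diversity margin at every state. Rudolph et al. (2026) show that minimizers of a policy-classification loss retain the state, without a sample bound or a guarantee that the noise is discarded. Schur (2026) uses demonstrator identities to identify latent actions. Gulati and Nemenman (2026) and Xie et al. (2026) contrast frames within one video to suppress content that those frames share.

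**Borrowed tools.** Separating stationary from non-stationary sources goes back to von Bünau et al. (2009). Hyvärinen and Morioka (2016) identify independent components by classifying time segments, under an exponential-family model and a rank condition. Regression followed by clustering appears in Du et al. (2019), and randomly shifted rounding in Impagliazzo et al. (2022). Skipping states where actions barely matter is the idea of Weisz et al. (2023). To our knowledge, the margin results (Lemmas 2–4) and their consequences for video pre-training are new.

## B Proofs of Theoretical Statements

Throughout, $C$ denotes an absolute constant that may change between occurrences. We use the following consequence of Assumption 1 repeatedly. If actions do not depend on the noise, then given the whole latent trajectory, the frame $x_t$ has law $\bar q(\cdot\mid s_t)$ for every $t$.

### B.1 Regression and Rounding

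**Lemma 1.** *Consider an ideal law of $(x,y)$ in which $s\sim\rho$ with $\min_s\rho(s)\ge\rho_0$, $x\sim\bar q(\cdot\mid s)$, $y\in\Delta([k])$ and $\mathbb E[y\mid x]=f(\phi^\star(x))$. Regress and round on $n$ i.i.d. samples from a law within TV distance $\zeta$ of the ideal one. With probability at least $1-\delta$, every $s$ satisfies*
$$\mathbb P_{x\sim\bar q(\cdot\mid s)}\big(\hat f(x)\text{ and }f(s)\text{ lie in different cubes}\big)\le\frac{CN^2k^2}{\rho_0w^2\delta^2}\left(\frac{\ln(2|\Phi|/\delta)+Nk\ln(3n)}{n}+\zeta\right).$$

*Proof.* Let $f^\star=f\circ\phi^\star$, which belongs to the regression class. For a predictor $F$, let $e(F)=\mathbb E\|F(x)-f^\star(x)\|_2^2$ under the ideal law, and let
$$Z_F=\|F(x)-y\|_2^2-\|f^\star(x)-y\|_2^2.$$
We have $|Z_F|\le2$ and $Z_F^2\le8\|F(x)-f^\star(x)\|_2^2$, and the ideal mean of $Z_F$ is $e(F)$. Under the training law, therefore, $|\mathbb EZ_F-e(F)|\le4\zeta$ and $\mathbb EZ_F^2\le8e(F)+4\zeta$.

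Restricting $g$ to a Euclidean $1/n$-net of the simplex leaves at most $|\Phi|(3n)^{Nk}$ predictors. Let $\Gamma$ be the quantity in parentheses in the statement, and let $\bar Z_F$ be the sample mean of $Z_F$. By Bernstein's inequality and a union bound, with probability at least $1-\delta/2$, every predictor in the net satisfies
$$\bar Z_F\ge e(F)/2-C\Gamma.$$
Passing to the net changes both sides by $O(1/n)$, so this inequality extends to the whole class. Since $\bar Z_{\hat f}\le0$, we obtain $e(\hat f)\le C\Gamma$.

The vectors $f(s)$ have at most $Nk$ coordinates in total. Each lies within $b=w\delta/(4Nk)$ of a grid boundary with probability $\delta/(2Nk)$. So with probability at least $1-\delta/2$, none does. A wrong cube then requires $\|\hat f(x)-f(s)\|_2\ge b$. By Markov's inequality this has probability at most $e(\hat f)/(\rho_0b^2)$ given $s$. ∎

### B.2 The Perturbation Creates a Margin

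For the perturbed corpus, let $d_t(s)=\mathbb P(s_t=s)$, and let $P_t(\cdot\mid s)$ be the law of $s_{t+1}$ given $s_t=s$. Let $d_t^\pi(s)$ be the probability that the video comes from $\pi$ and has $s_t=s$, and put $\ell_t(s)=d_t^\pi(s)/d_t(s)$. Let $B_t(\cdot\mid s)$ be the average of $T(\cdot\mid s,b)$ over the action $b$ that $\pi$ proposes on this event. Define $B_t'$ likewise for $\pi'$. On null events, take these kernels to be $T(\cdot\mid s,a_0)$ for a fixed action $a_0$, and take $\ell_t(s)=0$. Then
$$P_t(\cdot\mid s)=\ell_t(s)B_t(\cdot\mid s)+(1-\ell_t(s))B'_t(\cdot\mid s)+\ell_t(s)\sum_a\theta_{t,s,a}\big(T(\cdot\mid s,a)-B_t(\cdot\mid s)\big).\tag{2}$$

The following facts hold even though the latent process need not be Markov.

- The quantities $d_t,d_t^\pi,B_t,B_t'$ depend only on entries of $\theta$ with time index below $t$.
- Each $P_t(\cdot\mid s)$ is a convex combination of the laws $T(\cdot\mid s,a)$.
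- We have $d_{t+1}(v)=\sum_sd_t(s)P_t(v\mid s)$.
- At both covering times of $s$ we have $d_t(s)\ge d_t^\pi(s)\ge\eta/2$. This is because each trajectory of $\pi$ keeps at least a fraction $(1-2\sigma A)^L\ge1/2$ of its probability.

For each state $s$, fix its covering times $t<t'$ and define
$$c(v)=\frac{d_{t'+1}(v)}{d_{t+1}(v)+d_{t'+1}(v)},$$
with $c(v)=1$ whenever $d_{t+1}(v)=0$. We suppress the dependence of $t,t',c$ on $s$.

**Lemma 2 (Separation after One Step).** *Let $r=(\eta\sigma\kappa)^4\delta^2/(2^{14}N^4)$. With probability at least $1-\delta$ over $\theta$, every $s$ with $\mathrm{ctrl}(s)\ge\kappa$ satisfies*
$$|P_{t'}c(s)-P_tc(s)|\ge r\qquad\text{and}\qquad|P_{t'}c(s)-P_{t'}c(u)|\ge r\quad\text{for all }u\ne s.$$

*Proof.* Fix such an $s$, and let $U$ be either $P_t(\cdot\mid s)$ or $P_{t'}(\cdot\mid u)$ for some $u\neq s$. Condition on the entries of $\theta$ with time index below $t'$. By the triangle inequality, there is an action $a$ for which
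$$\omega=T(\cdot\mid s,a)-B_{t'}(\cdot\mid s)$$
satisfies $\sum_{v:\omega(v)>0}\omega(v)\ge\kappa/2$. Condition also on all entries with time index $t'$ other than $\gamma=\theta_{t',s,a}$. Then $\gamma$ is uniform on $[\sigma,2\sigma]$. Later entries play no role.

Abbreviate
$$P=P_{t'}(\cdot\mid s),\quad d=d_{t'}(s),\quad\ell=\ell_{t'}(s),\quad F=d_{t+1},\quad G=d_{t+1}+d_{t'+1}.$$
The quantities $d,\ell,F,U$ do not depend on $\gamma$. By (2), $P$ and $G$ are affine in $\gamma$, with slopes $\ell\omega$ and $d\ell\omega$. We must show that
$$g(\gamma)=\sum_v\big(P(v)-U(v)\big)c(v)$$
is rarely small.

Terms with $F(v)=0$ are affine in $\gamma$. For the other terms, $c=1-F/G$, so
$$\partial_\gamma c=\frac{d\ell\,\omega F}{G^2},\qquad\partial_\gamma^2c=-\frac{2d^2\ell^2\omega^2F}{G^3}.$$
It follows that
$$g''(\gamma)=2d\ell^2\sum_{v:F(v)>0}\frac{\omega(v)^2F(v)}{G(v)^3}\big(G(v)-dP(v)+dU(v)\big)\ \ge\ 2d\ell^2\sum_{v:F(v)>0}\frac{\omega(v)^2F(v)^2}{G(v)^3}.\tag{3}$$
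The inequality uses $U\ge0$ and $d_{t'+1}(v)\ge dP(v)$.

We now bound the right side. First, $d\ell^2=d_{t'}^\pi(s)^2/d\ge\eta^2/4$. Second, action $a$ is also taken at $(t,s)$, so
$$F(v)\ge\frac{\eta\sigma}2\,T(v\mid s,a)\ge\frac{\eta\sigma}2\,\omega(v).$$
Third, Hölder's inequality and $\sum_vG(v)=2$ give
$$\sum_{v:\omega(v)>0}\frac{\omega(v)^4}{G(v)^3}\ge\frac{(\kappa/2)^4}{8}.$$
Together these show that $g''\ge\Lambda:=\eta^4\sigma^2\kappa^4/2^{10}$ on all of $[\sigma,2\sigma]$.

Split this interval at the minimizer of $g$. On each piece $g$ is monotone, so $\{|g|\le r\}$ is an interval. If its length is $l$, then $g$ varies over it by at least $\Lambda l^2/2$, and hence $l\le2\sqrt{r/\Lambda}$. Thus
$$\mathbb P(|g(\gamma)|\le r)\le\frac4\sigma\sqrt{\frac r\Lambda}=\frac\delta{N^2}.$$
A union bound over the at most $N^2$ choices of $(s,U)$ completes the proof. ∎

We next transfer this separation to the quantities that the algorithm estimates. Define
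$$p_i(v)=\frac{d_{i+1}(v)}{\sum_{j=1}^Ld_{j+1}(v)},\qquad o_i(v)=\frac{d_i(v)}{\sum_{j=1}^Ld_j(v)}\qquad(i\in[L]).$$
The vector $p(v)$ is the Bayes prediction in step 1. For a map $z:\mathcal S\to[N]$, the Bayes prediction in step 2 with labels $(t,z(s_{t+1}))$ is
$$\psi_s(i,j)=o_i(s)\sum_{v:z(v)=j}P_i(v\mid s).$$

**Lemma 3 (Margin).** *Let $\beta=\eta r/(4L)$. Suppose $z(v)=z(\bar v)$ implies $\|p(v)-p(\bar v)\|_\infty\le w$, where $w\le\eta\beta/(2L)$. On the event of Lemma 2, every $s$ with $\mathrm{ctrl}(s)\ge\kappa$ satisfies*
$$\mathrm{dep}(\psi_s)\ge\beta\qquad\text{and}\qquad\|\psi_s-\psi_u\|_1\ge\beta\quad\text{for all }u\ne s.$$
*Moreover, $\mathrm{dep}(\psi_s)\le2\,\mathrm{ctrl}(s)$ for every state $s$.*

*Proof.* Let $Q_i$ be the law of $z(v)$ when $v\sim P_i(\cdot\mid s)$, and let $\bar Q=\sum_io_i(s)Q_i$. Then
$$\mathrm{dep}(\psi_s)=\sum_io_i(s)\|Q_i-\bar Q\|_1.$$
The last claim follows because every $P_i(\cdot\mid s)$ is a convex combination of the laws $T(\cdot\mid s,a)$.

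Now let $\mathrm{ctrl}(s)\ge\kappa$. Choose one representative in each class of $z$, write $\bar v$ for the representative of $v$, and put $\bar c(v)=c(\bar v)$. With $G$ as above,
$$G(v)\big(c(v)-\bar c(v)\big)=\Big(\sum_{j=1}^Ld_{j+1}(v)\Big)\Big[(1-\bar c(v))\,p_{t'}(v)-\bar c(v)\,p_t(v)\Big].$$
The bracket vanishes when $p(v)$ is replaced by $p(\bar v)$, so its absolute value is at most $w$. Summing over $v$ gives $\sum_vG(v)|c(v)-\bar c(v)|\le wL$.

For $i\in\{t,t'\}$ and any state $u$, we have $d_i(u)P_i(v\mid u)\le G(v)$ and $\sum_{j=1}^Ld_j(u)\ge\eta$. Therefore
$$o_i(u)\,|P_ic(u)-P_i\bar c(u)|\le wL/\eta\le\beta/2.\tag{4}$$

Let $o=\min\{o_t(s),o_{t'}(s)\}$. Then $o\ge\eta/(2L)$, so $o\,r\ge2\beta$. Since $\bar c$ is a $[0,1]$-valued function of $z$, Lemma 2 and (4) give
$$\mathrm{dep}(\psi_s)\ge o\,\|Q_{t'}-Q_t\|_1\ge o\,|P_{t'}\bar c(s)-P_t\bar c(s)|\ge o\,r-\beta\ge\beta.$$

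For $u\ne s$, let $b=P_{t'}c(u)$, and let $\bar c_j$ be the value of $\bar c$ on class $j$. Define $\mathcal L(\psi)=\sum_j\psi(t',j)(\bar c_j-b)$, summing over nonempty classes. This functional is 1-Lipschitz in $\ell_1$, and $\mathcal L(\psi_v)=o_{t'}(v)(P_{t'}\bar c(v)-b)$. By (4), $|\mathcal L(\psi_u)|\le\beta/2$. By (4) and Lemma 2, $|\mathcal L(\psi_s)|\ge2\beta-\beta/2$. Hence $\|\psi_s-\psi_u\|_1\ge\beta$. ∎

### B.3 Proof of Theorem 1

Let $\beta(\kappa)$ be the margin in Lemma 3 at confidence $\delta/4$, namely
$$\beta(\kappa)=\frac{\eta^5\sigma^4\kappa^4(\delta/4)^2}{2^{16}N^4L}.$$
Set
$$\beta=\beta(\kappa),\quad\kappa'=\frac\beta8,\quad\beta'=\beta(\kappa'),\quad w_1=\frac{\eta\beta'}{2L},\quad w_2=\frac{\beta'}{12LN},\quad\tau=\frac\beta2.\tag{5}$$
Then $\kappa'\le\kappa$ and $\beta'\le\beta$. With probability at least $1-\delta/2$, Lemma 2 holds for both $\kappa$ and $\kappa'$. This event does not involve the noise, the emissions or $\Phi$.

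**The two regressions.** In both steps, every input state has probability at least $\eta/(2L)$. Let $K=\ln(8|\Phi|/\delta)+LN^2\ln(3n)$, and let $z(v)$ be the step-1 cube containing $p(v)$. By Lemma 1, with probability at least $1-\delta/4$, the map $\hat z$ disagrees with $z$ in each state with probability at most
$$\varepsilon_1=\frac{CN^2L^3}{\eta w_1^2\delta^2}\cdot\frac Kn.$$

Condition on step 1. The samples in step 2 are i.i.d., and their law is within $\varepsilon_1$ of the ideal law that uses $z(s_{t+1})$ in place of $\hat z(x_{t+1})$. Given $s_t$, the frame $x_t$ is independent of $(t,s_{t+1})$, so the ideal regression function is $\psi_{s_t}$. By Lemma 1 again, with probability at least $1-\delta/4$, step 2 misses the cube of $\psi_s$ in each state $s$ with probability at most
$$\varepsilon_2=\frac{CN^4L^3}{\eta w_2^2\delta^2}\Big(\frac Kn+\varepsilon_1\Big).$$
Both errors are at most $\varepsilon_0$ for
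$$n=\tilde O\!\left(\frac{N^6L^6\,(\ln|\Phi|+LN^2)}{\eta^2w_1^2w_2^2\,\delta^4\,\varepsilon_0}\right).$$
Since $\ln n$ multiplies only the term $LN^2$, a value of $n$ of the form stated in the theorem suffices. Both errors are below one, so the cubes of all true states occur among the fitted cubes.

**Pruning.** Two points of one step-2 cube are within $LNw_2=\beta'/12$ of each other in $\ell_1$. The function $\mathrm{dep}$ is 3-Lipschitz in $\ell_1$ on the simplex. So the value tested for the cube of $\psi_s$ is within $\beta/4$ of $\mathrm{dep}(\psi_s)$. Let $\mathcal S^\circ$ be the set of states whose cube is kept.

If $\mathrm{ctrl}(s)\ge\kappa$, then $\mathrm{dep}(\psi_s)\ge\beta$ by Lemma 3, so $s\in\mathcal S^\circ$.

If $s\in\mathcal S^\circ$, then $\mathrm{dep}(\psi_s)\ge\beta/4$, and hence $\mathrm{ctrl}(s)\ge\beta/8=\kappa'$. Lemma 3 applied with $\kappa'$ gives $\|\psi_s-\psi_u\|_1\ge\beta'$ for all $u\ne s$. Thus no other state shares the cube of $s$.

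Taking $\alpha(s)$ to be the final label of the cube of $\psi_s$ proves the theorem. ∎

### B.4 Proof of Theorem 2

We may assume $\varepsilon\le H$. Apply Theorem 1 with confidence $\delta/2$ and
$$\kappa=\frac{\varepsilon}{3H^2},\qquad\varepsilon_0=\min\Big\{\frac{\varepsilon}{3H^2},\ \frac{\delta}{4Hn_{\rm on}}\Big\}.$$
The agent plays a fixed action $a_0$ whenever it sees $\bot$.

**Skipping costs little.** Let $s\notin\mathcal S^\circ$, so that $\mathrm{ctrl}(s)<\kappa$. By (1), the optimal latent value functions satisfy
$$V_h^\star(s)-Q_h^\star(s,a_0)\le\kappa+\kappa(H-1)=\kappa H.$$
Summing these gaps over an episode, the policy that acts optimally on $\mathcal S^\circ$ and plays $a_0$ elsewhere has value at least $V^\star-\kappa H^2=V^\star-\varepsilon/3$.

**The induced tabular MDP.** Suppose first that the agent sees $\alpha(s_h)$ exactly. Form an MDP whose states are the pairs $(\alpha(s),h)$ with $s\in\mathcal S^\circ$, a start state, and an absorbing end state.

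An action $a$ at $(\alpha(s),h)$ executes $a$, and then executes $a_0$ until the next label other than $\bot$ appears or the episode ends. Its reward is the reward collected along the way, divided by $H$. The start state handles the initial run of $\bot$ labels in the same way.

Since $\alpha$ is injective on $\mathcal S^\circ$, this process is Markov. It has at most $NH+2$ states and horizon $H+1$, and it can express the policy of the previous paragraph. So with probability at least $1-\delta/4$, after $n_{\rm on}$ episodes, $\mathscr A$ returns a policy whose value in the original MDP is at least $V^\star-2\varepsilon/3$.

**Decoding errors.** Couple the real run, which sees $\hat\phi(x_h)$, with the ideal run, which sees $\alpha(s_h)$. In the ideal run actions do not depend on the noise. Each frame therefore has law $\bar q(\cdot\mid s_h)$ given the state, and is decoded wrongly with probability at most $\varepsilon_0$. The runs agree until the first such error, so they differ with probability at most $n_{\rm on}H\varepsilon_0\le\delta/4$.

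The same coupling over one episode shows that executing the returned policy through $\hat\phi$ loses at most $H^2\varepsilon_0\le\varepsilon/3$ in value. The losses sum to at most $\varepsilon$, and the failure probabilities to at most $\delta$. ∎

When $\alpha$ is injective on all of $\mathcal S$, the induced MDP can be taken to be the latent MDP itself. Only the coupling step is then needed, and it does not use (1).

### B.5 Proof of Theorem 3

Let $f(s)=\mathbb E[t\mid s_t=s]$ for a retained sample.

**Lemma 4 (Mean Timestamps Separate States).** *For $s\ne u$ and $\gamma>0$, we have $\mathbb P_\theta(|f(s)-f(u)|\le\gamma)\le8\gamma/\sigma$.*

*Proof.* Let $N_s$ be the number of visits to $s$ in $u_1,\dots,u_L$, and let $n_s=\mathbb EN_s$. Let $D(v,s)$ be the expected number of pairs $i<j$ with $u_i=v$ and $u_j=s$. None of these depends on $\theta$.

Visit $j$ lasts $W_j\in\{1,2\}$ frames, whose timestamps sum to $W_j\sum_{i<j}W_i+W_j(W_j+1)/2$. Given a path with $u_j=s$, the mean of this sum is
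$$(1+\theta_s)\sum_{i<j}(1+\theta_{u_i})+1+2\theta_s.$$
Sum over the visits to $s$, take expectations, and divide by the expected number $n_s(1+\theta_s)$ of frames in state $s$. This gives
$$f(s)=\frac1{n_s}\sum_v(1+\theta_v)D(v,s)+\frac{1+2\theta_s}{1+\theta_s}.$$
Consequently
$$\frac{\partial\,(f(s)-f(u))}{\partial\theta_s}=a_{su}+\frac1{(1+\theta_s)^2},\qquad\text{where }a_{su}=\frac{D(s,s)}{n_s}-\frac{D(s,u)}{n_u}.$$

Counting pairs gives $D(s,s)=\frac12\mathbb E[N_s(N_s-1)]$ and $D(s,u)+D(u,s)=\mathbb E[N_sN_u]$. These yield the identity
$$\frac{a_{su}+\frac12}{n_s}+\frac{a_{us}+\frac12}{n_u}=\frac12\,\mathbb E\left[\Big(\frac{N_s}{n_s}-\frac{N_u}{n_u}\Big)^2\right]\ge0.$$
So after possibly exchanging $s$ and $u$, we have $a_{su}\ge-1/2$. Since $\theta_s\le1/8$, we also have $(1+\theta_s)^{-2}\ge3/4$. Thus $f(s)-f(u)$ increases in $\theta_s$ with slope at least $1/4$. With the other coordinates fixed, the values of $\theta_s$ for which $|f(s)-f(u)|\le\gamma$ form an interval of length at most $8\gamma$. ∎

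Take $\gamma=\sigma\delta/(12N^2)$. By a union bound, with probability at least $1-\delta/3$, the numbers $f(s)/(2L)$ are pairwise more than $w=\gamma/(2L)$ apart. The Bayes predictions of distinct states then lie in distinct cubes.

Each video is retained with probability at least $1/2$, so at least $n/4$ are retained with probability at least $1-\delta/3$. The retained samples are i.i.d., and each state has probability at least $\eta/(2L)$. Given the state, the frame is independent of the timestamp. Lemma 1 with $k=2$, $\zeta=0$ and confidence $\delta/3$ now gives the stated bound on $n$. The downstream claim follows from the last paragraph of Appendix B.4. ∎

### B.6 Proof of Theorem 4

**Problem instances.** The basic agent is that of Misra et al. Its state is a bit, initially uniform, with transition $s'=\mathbf 1\{a=s\}$ for $a\in\{0,1\}$ and reward $R(s,a)=s$. The demonstrator plays $a=0$ with probability $1/3$, so the bit flips with probability $1/3$ and stays uniform. We take $\lambda=1$. After perturbation with $\sigma\le1/24$, every transition has probability at least $\frac56\cdot\frac13>\frac14$.

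Draw independent perturbations $\theta^{(1)},\dots,\theta^{(J)}$ and a uniform index $i\in[J]$. A frame shows $J$ bits. Bit $i$ is the agent, whose demonstrator is perturbed by $\theta^{(i)}$. Each other bit $j$ is exogenous, and has the law of an independent demonstration perturbed by $\theta^{(j)}$. The $j$-th decoder in $\Phi$ reads bit $j$. The four cases are obtained as follows.

- **(i)** All perturbations are zero. The noise is then stationary.
- **(ii)** The construction is used unchanged.
- **(iii)** The state also holds a counter $c\in\{1,2\}$, and the agent enters an absorbing state at time 3. The noise is constant in time and stores the first two bits of every other copy. A frame shows $c$, the agent's bit and the $c$-th stored bits, and is blank in the absorbing state. Each decoder also reads the counter. The noise is stationary, and each state is covered at one time in $[3]$.
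- **(iv)** All bits are redrawn uniformly at every step, regardless of the action, and $R(s,a)=\mathbf 1\{a=s\}$.

In every case, given the $J$ perturbations, the law of the videos does not depend on $i$. We reveal the perturbations to the learner and condition on them. The bits of $x_1$ are uniform, and a $1/4$-optimal policy must satisfy $\mathbb P(a_1\ne x_1[i])\le1/4$.

**Fine-tuning.** For a policy, let $F(x_1)=2\mathbb P(a_1=1\mid x_1)-1$. Success for index $i$ requires $\mathbb E[F(x_1)(2x_1[i]-1)]\ge1/2$. By Bessel's inequality, one policy succeeds for at most four indices.

Define a reference environment that does not depend on $i$. Its frames follow the law of the videos, regardless of the actions, and its first reward $r_1$ is a fair coin. Its second reward is $\mathbf 1\{a_1=r_1\}$ in cases (i)–(iii), and another fair coin in case (iv).

The likelihood ratio of one episode in environment $i$ to the reference is at most 8. A factor of 2 comes from $r_1$, and a factor of at most 4 from the second value of bit $i$, or from the second reward in case (iv). Hence the success probability after $m$ episodes is at most
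$$\frac1J\sum_{i=1}^J8^m\,\mathbb P_{\rm ref}(\text{the output succeeds for }i)\le\frac{4\cdot8^m}J.$$

**Frozen decoders.** A decoder $\phi$ chosen from the videos is independent of $i$. Since the bits of $x_1$ are independent,
$$\sum_{j=1}^JI\big(\phi(x_1);x_1[j]\big)\le\ln M.$$
By Fano's inequality, predicting a uniform bit with error at most $1/4$ requires mutual information at least $\ln2-h(1/4)>1/8$, where $h$ is binary entropy in nats. At most $8\ln M$ indices satisfy this, which proves the second bound.

**Learning without video.** The first action and reward of an episode determine $x_1[i]$. Any other coordinate agrees with this bit in all of $m$ episodes with probability $2^{-m}$. So $O(\ln J)$ episodes identify $i$ with high probability, and playing $a=x[i]$ is then optimal. ∎
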